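# Exact Bounds in Minimax Decentralized Testing of Multiple Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $K$ independent and identically distributed sensors decides among $M$ hypotheses with unknown priors, and only the minimax error probability $\theta$ of a single sensor is specified. Gül and Zoubir found the maximum loss caused by the absence of a fusion center for $M=2$, identical one-bit quantizers and counting rules. Here the maximum loss is determined with no restriction on quantization, topology or fusion. For $M=2$ their formula remains exact. For every $M\ge3$ and $K\ge2$, a different exact formula is proven for $\theta\le\theta_K$, where $\theta_K$ does not depend on $M$ and increases from $0.2367\ldots$ to $1/3$. The limit $1/3$ cannot be raised. For $M=2$, the rate at which the maximum loss tends to $1/2$ is also found, as is the effect of non-identical voters.

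**Index Terms.** Distributed detection, data fusion, minimax error, multiple hypotheses, majority voting.

## I. Introduction

When the a priori probabilities of the hypotheses are unknown, a detector is commonly rated by its largest conditional error probability. The best value of this rating, the minimax error $\theta$, is often all that a designer knows about a sensor. It is therefore useful to know how well a network of such sensors can possibly perform.

A decentralized detection network without a fusion center (DDN-WoF) outputs the majority of the local decisions. A network with a fusion center (DDN-WF) optimizes the local rules and the fusion rule jointly [1], [2]. Gül and Zoubir [3, Theorem V.3] compared the two for binary hypotheses and odd $K$. They showed that the largest difference between the minimax errors is

$$
\frac1{1+\hat\theta^K}-B(\lfloor K/2\rfloor;K,\theta),\qquad \hat\theta=\frac{\theta}{1-\theta},\tag{1}
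$$

where $B$ is the binomial distribution function. They also showed that the supremum of (1) over $\theta$ tends to $1/2$. Their DDN-WF uses identical one-bit quantizers and a counting rule. Non-identical quantizers are discussed only for large $K$ and a fixed fusion rule. The proof rests on the planar geometry of the receiver operating characteristic, which is specific to two hypotheses.

Several related results are known. The overlap of two measures is supermultiplicative under products. This classical fact was applied to the fusion of binary experts in [4] and was recently extended to quantum states in [5]. Erasure channels are extremal in the combining of binary-input symmetric channels [6], [7]. For $M$ hypotheses, the error can be bounded by pairwise quantities [8], [9], and its exponent is the smallest pairwise Chernoff information [10], [11]. To the best of our knowledge, the counterpart of (1) has not been found for any $M\ge3$.

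In this paper that counterpart is derived for all $M\ge3$, all $K\ge2$ and $\theta\le\theta_K$. The bound holds even for a centralized detector, and it is attained by identical quantizers with $\binom M2+1$ levels. The extremal sensor is not symmetric in the hypotheses. For $M\ge3$ and $\theta>\theta_K$ only bounds are obtained.

Section II defines the problem. Section III derives constraints on the performance of an arbitrary network. Section IV contains the main theorem, its asymptotics and its generalizations, and Section V concludes the paper. The supporting proofs are in Appendices A–G.

## II. Problem Definition

Let $P=(P_0,\dots,P_{M-1})$ be probability measures on $(\Omega,\mathscr A)$ with densities $p_j$ with respect to a finite measure $\mu$. Sensor $i\in\{1,\dots,K\}$ observes $Y_i$, and the hypotheses are

$$
\mathcal H_j:\ Y_i\sim P_j,\qquad j=0,\dots,M-1 .
$$

### A. Minimax Decision Rules

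The minimax error of $P$ is $\varepsilon(P)=\min_\phi\max_jP_j[\phi\ne j]$, where $\phi$ runs over randomized decision rules. For nonnegative weights $w=(w_j)$, the smallest value of $\sum_jw_jP_j[\phi\neq j]$ is

$$
R(w,P)=\int\Big(\sum_jw_jp_j-\max_jw_jp_j\Big)\,d\mu .
$$

The minimax theorem for finitely many hypotheses [12] states that

$$
\varepsilon(P)=\max_{w\ge0,\ w\ne0}\frac{R(w,P)}{\|w\|_1}.\tag{2}
$$

A maximizer $w$ is called least favorable.

### B. Assumptions

**Assumption II.1.** Under each hypothesis the $Y_i$ are independent and, unless stated otherwise, identically distributed.

The family of their joint laws is denoted by $P^K$. Likelihood ratios may have point masses.

### C. Network Configurations

*1) DDN-WoF:* Here $K$ is odd. All sensors use the same decision rule, with independent randomization. The network accepts the hypothesis that receives more than $K/2$ votes, and the absence of such a majority counts as an error. The network error under $\mathcal H_j$ is an increasing function of the local error under $\mathcal H_j$. Hence the local minimax rule is optimal, and for $\varepsilon(P)=\theta$ the minimax error of the network is

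$$
P_{\rm maj}^K(\theta)=1-B(\lfloor K/2\rfloor;K,\theta).
$$

*2) DDN-WF:* Any quantizers, topology, feedback and fusion rule are allowed, including transmission of the raw data. The final decision is a randomized function $\gamma$ of $Y_1,\dots,Y_K$, so the best minimax error is $\varepsilon(P^K)$.

### D. Objectives

The aim is to determine

$$
E_M^K(\theta)=\inf\{\varepsilon(P^K):\varepsilon(P)=\theta\},
$$

where the infimum is over all sample spaces and distributions. For odd $K$, the maximum loss between the two networks is then

$$
L_M^K(\theta)=P^K_{\rm maj}(\theta)-E_M^K(\theta).\tag{3}
$$

Plurality voting is correct whenever majority voting is, so (3) is also an upper bound on the loss of plurality voting.

## III. Constraints on the Achievable Performance

### A. Two Hypotheses

The binary case follows quickly from the supermultiplicativity of the overlap [4], [5], applied at the least favorable weights.

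**Proposition III.1.** *Let $M=2$, and let $K$ independent sensors, not necessarily identically distributed, have minimax errors $\theta_1,\dots,\theta_K$. The minimax error $e$ of their joint observation satisfies*

$$
\frac e{1-e}\ \ge\ \prod_{i=1}^K\frac{\theta_i}{1-\theta_i}.
$$

*For all $\theta_i\in[0,1/2]$, equality is attained by suitable distributions with one-bit messages and the OR rule.*

The proof is given in Appendix A.

### B. More Than Two Hypotheses

Let $M\ge3$ and $K\ge2$. For $x,y\in[0,1)$ put

$$
\beta(x,y)=\frac{1-x}{1+x/(1-y)}=\frac{(1-x)(1-y)}{1+x-y}.
$$

Associate with an error probability $e$ the numbers

$$
x=\big((M-1)^{K-1}e\big)^{1/K},\qquad y=\big(2(M-2)^{K-1}e\big)^{1/K}.\tag{4}
$$

As $e$ grows from $0$ until $\max\{x,y\}$ reaches $1$, the value $\beta(x,y)$ decreases continuously and strictly from $1$ to $0$. Thus, for $0<\theta<1/2$, the equation

$$
\frac{(1-x)(1-y)}{1+x-y}=1-2\theta\tag{5}
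$$

has exactly one solution $e$ with $x,y<1$. This solution is denoted by $e_M^K(\theta)$. It is continuous and strictly increasing in $\theta$. Define also

$$
\theta_K=\frac12\left(1-\frac1{6(2/3)^{1/K}-3}\right).\tag{6}
$$

Then $\theta_2\approx0.2367$, $\theta_3\approx0.2769$, $\theta_5\approx0.3026$ and $\theta_K\uparrow1/3$.

The detection problem will be reduced to an inequality for vectors. A matrix $(a_{jk})_{j\ne k}$ is called *$e$-admissible* if $a_{jk}\ge0$ and $\sum_{k\ne j}a_{jk}\le e$ for every $j$. It defines a map $D$ on $\mathbb R^M_{\ge0}$ by

$$
D_j(u)=\sum_{k\ne j}\big(a_{jk}u_j^K+a_{kj}u_k^K\big)^{1/K}.
$$

One may think of $a_{jk}$ as the part of the error under $\mathcal H_j$ that is charged to confusion with $\mathcal H_k$. Inequalities between vectors are componentwise.

**Lemma III.2.** *Let $\varepsilon(P)=\theta\in(0,\theta_K]$. Suppose that some rule based on $K$ observations errs with probability at most $e$ under every hypothesis. Then there are an $e$-admissible matrix and $\sigma,v\in\mathbb R_{\ge0}^M$, with $v\ne0$, such that*

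$$
v\le\sigma+D(v)\qquad\text{and}\qquad\|\sigma\|_1\le(1-2\theta)\|v\|_1 .
$$

**Lemma III.3.** *Let $\theta\in(0,\theta_K]$, and let $D$ come from an $e_M^K(\theta)$-admissible matrix. If $\sigma,v\in\mathbb R^M_{\ge0}$ satisfy $v\le\sigma+D(v)$, then*

$$
\|\sigma\|_1\ge(1-2\theta)\|v\|_1 .
$$

The lemmas are proven in Appendices B and C.

## IV. The Maximum Loss Due to the Absence of a Fusion Center

**Problem IV.1.** Given $M$, $K$ and $\theta$, what is $L_M^K(\theta)$, and which sensors attain it?

### A. Derivation of the Maximum Loss

The constraints of Section III are met with equality by a sensor that narrows the hypotheses down to at most two.

**Example IV.1.** Let $M\ge3$ and $x,y\in(0,1)$. The observation of the sensor $Q_{x,y}$ is one of $\binom M2+1$ sets of indices.

- Under $\mathcal H_0$ it is $\{0\}$ with probability $1-x$, and $\{0,k\}$ with probability $x/(M-1)$ for each $k\neq0$.
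- Under $\mathcal H_j$, $j\ne0$, it is $\{0,j\}$ with probability $1-y$, and $\{j,k\}$ with probability $y/(M-2)$ for each $k\notin\{0,j\}$.

**Proposition IV.1.** *If $y\le2x$, then*

$$
\varepsilon(Q_{x,y})=\frac{1-\beta(x,y)}2,\qquad
\varepsilon(Q_{x,y}^K)\le\max\left\{\frac{x^K}{(M-1)^{K-1}},\ \frac{y^K}{2(M-2)^{K-1}}\right\}.
$$

The proof is given in Appendix D. The main theorem can now be stated.

**Theorem IV.2.** *Let $K\ge2$.*

*(a) For $M=2$ and $0<\theta\le1/2$, $E_2^K(\theta)=\hat\theta^K/(1+\hat\theta^K)$. Hence, for odd $K$, (1) is the maximum loss against every DDN-WF.*

*(b) For every $M\ge3$ and $0<\theta\le\theta_K$,*

$$
E_M^K(\theta)=e_M^K(\theta),
$$

*where $e_M^K(\theta)$ is the solution of (4)–(5). Hence, for odd $K$,*

$$
L_M^K(\theta)=1-e_M^K(\theta)-B(\lfloor K/2\rfloor;K,\theta).
$$

*In both cases the extreme value is attained by a parallel network of identical quantizers with $\binom M2+1$ levels.*

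*Proof.* Part (a) is Proposition III.1 with all $\theta_i=\theta$. The quantizers used in Appendix A are identical.

For (b), take $x,y$ from (4) with $e=e_M^K(\theta)$. Then $y\le2^{1/K}x\le 2x$. Proposition IV.1 gives $\varepsilon(Q_{x,y})=\theta$ and $\varepsilon(Q^K_{x,y})\le e_M^K(\theta)$, and each sensor only has to transmit its observed set.

Conversely, suppose that $\varepsilon(P)=\theta$ and $\varepsilon(P^K)<e_M^K(\theta)$. By continuity there is $\theta'\in(0,\theta)$ with $\varepsilon(P^K)<e_M^K(\theta')$. Apply Lemma III.2 with $e=e_M^K(\theta')$, and then Lemma III.3 with $\theta'$. This gives

$$
(1-2\theta')\|v\|_1\le\|\sigma\|_1\le(1-2\theta)\|v\|_1
$$

with $v\neq0$, which contradicts $\theta'<\theta$. The formulas for the loss follow from (3). ∎

For instance,

$$
E_3^2(\theta)=\tfrac12\big(1-\sqrt{1-2\theta}\big)^2,\qquad \theta\le\theta_2 .
$$

For $K=3$ and $\theta=0.2$, majority voting errs with probability $0.104$, whereas $E_2^3\approx0.0154$ and $E_3^3\approx0.0031$. So (1) is not an upper bound on the loss for three hypotheses. For fixed $M$ and $K$, (5) gives $E_M^K(\theta)\sim\theta^K/(M-1)^{K-1}$ as $\theta\to0$.

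### B. Large Networks

For $M\ge3$ and $0<\theta<1/2$, let $\rho$ be the root in $(0,1/(M-1))$ of

$$
\big(1-(M-1)\rho\big)\big(1-(M-2)\rho\big)=(1-2\theta)(1+\rho).\tag{7}
$$

On $[0,1/(M-1)]$ the left side decreases from $1$ to $0$ and the right side increases, so the root is unique. By (4) and (5), every limit point of $e_M^K(\theta)^{1/K}$ lies in this interval and solves (7). Hence $e_M^K(\theta)^{1/K}\to\rho$.

*Remark IV.1.* Let $C(P)$ be the smallest Chernoff information between two of the $P_j$. It is known that $\varepsilon(P^K)^{1/K}\to\exp(-C(P))$ [10], [11]. Theorem IV.2 therefore gives $C(P)\le-\ln\rho$ whenever $\varepsilon(P)=\theta\in(0,1/3)$. By Proposition IV.1, equality holds for $Q_{(M-1)\rho,(M-2)\rho}$.

The next result shows that the limit of $\theta_K$ is the best possible for a range that does not depend on $M$.

**Proposition IV.3.** *The ratio $E_M^K(\theta)/\theta^K$ is nondecreasing in $\theta$. For $M\ge3$ and $\theta_K<\theta<1/2$,*

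$$
(\theta/\theta_K)^K\,e_M^K(\theta_K)\le E_M^K(\theta)\le e_M^K(\theta).
$$

*If $1/3<\theta<1/2$, then for every sufficiently large $M$ the right inequality is strict for all sufficiently large $K$.*

For two hypotheses, the two limits found in [3] can be refined as follows.

**Proposition IV.4.** *Let $A=\sqrt{8\pi K}$, and let $\theta^*$ maximize $L_2^K$. As $K\to\infty$ through odd values,*

$$
L_2^K(\theta^*)=\frac12-\frac{1+\ln A+o(1)}{A},\qquad \theta^*=\frac12-\frac{\ln A+o(1)}{4K}.
$$

The two propositions are proven in Appendices E and F.

### C. Generalizations

*1) Non-identical observations:* For $M=2$ this case is settled by Proposition III.1. For $M\ge3$ there is no positive lower bound. Let one sensor confuse only $\mathcal H_0$ with $\mathcal H_1$, and another only $\mathcal H_1$ with $\mathcal H_2$. Each can have any minimax error $\theta\le1/2$, and together they make no error.

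*2) Non-identical voters:* By Theorem IV.2(a), non-identical rules in the DDN-WF do not increase the maximum loss. Non-identical rules in the DDN-WoF do change the comparison made in [3]. Let $M=2$. Let $\varepsilon_{\rm maj}^K(P)$ be the minimax error of majority voting with arbitrary, independently randomized local rules. Let $\varepsilon^K_{\rm id}(P)$ be the minimax error with identical one-bit quantizers and arbitrary fusion.

**Proposition IV.5.** *For every odd $K$,*

$$
\sup_P\big(\varepsilon^K_{\rm maj}(P)-\varepsilon^K_{\rm id}(P)\big)\le\frac12\left(\frac{\sqrt5-1}2\right)^{5/2}=0.1501\ldots,
$$

*and the supremum converges to this constant as $K\to\infty$.*

The proof is given in Appendix G. The limit $1/2$ in [3] thus depends on all voters using the same rule.

## V. Conclusions

The smallest minimax error of $K$ identically distributed sensors has been determined in terms of the minimax error of one sensor. This gives the maximum loss of majority voting against an arbitrary network. For two hypotheses the formula of Gül and Zoubir holds without their restrictions on the network. For $M\ge3$ and $\theta\le\theta_K$ it is replaced by (4)–(5), and the best sensor reports a list of at most two hypotheses. The formula can fail for $\theta>1/3$. The exact value for $M\ge3$ and $\theta>\theta_K$ remains open.

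## Appendix A: Proof of Proposition III.1

By induction it suffices to treat two sensors $P,P'$, and we may assume $\theta_1,\theta_2>0$. Scale least favorable weights $w$ for $P$ so that

$$
R(w,P)=\int\min\{w_0p_0,w_1p_1\}\,d\mu=1 .
$$

Then $w_0,w_1\ge1$ and $w_0+w_1=1/\theta_1$. Choose $w'$ for $P'$ in the same way.

Since $\min\{ac,bd\}\ge\min\{a,b\}\min\{c,d\}$ for nonnegative numbers, the weights $(w_0w_0',w_1w_1')$ give $R\ge1$ for the joint observation. By (2),

$$
\frac1e\le w_0w_0'+w_1w_1'\le1+(w_0+w_1-1)(w_0'+w_1'-1).
$$

The last step holds because the difference of the two sides is $(w_0-1)(w_1'-1)+(w_1-1)(w_0'-1)\ge0$. Thus $1/e-1\le(1/\theta_1-1)(1/\theta_2-1)$, as claimed.

For equality, let $Z_z$ be the sensor with $Y=0$ surely under $\mathcal H_0$, and with $Y=0$ or $1$ with probabilities $z$ and $1-z$ under $\mathcal H_1$. The rule that decides $1$ on $Y=1$, and decides $1$ with probability $\alpha$ on $Y=0$, has errors $\alpha$ and $z(1-\alpha)$. Hence $\varepsilon(Z_z)=z/(1+z)$.

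Take the sensors $Z_{\hat\theta_i}$ and put $z=\prod_i\hat\theta_i$. Let each sensor use the rule above with $(1-\alpha)^K=1/(1+z)$. Both errors of the OR rule then equal $z/(1+z)$. ∎

## Appendix B: Proof of Lemma III.2

Write $\beta=1-2\theta$ and let $w$ be least favorable for $P$.

*Step 1: Level sets.* We use the regions under the weighted densities, as in the standard construction of a maximal coupling. Let $\nu$ be the product of $\mu$ and Lebesgue measure on $\Omega\times(0,\infty)$, and put

$$
S(\omega,t)=\{j:t<w_jp_j(\omega)\}.
$$

For a nonempty set $S$ of indices, let $m_S$ be the $\nu$-measure of the points with $S(\omega,t)=S$. Integration over $t$ gives

$$
w_j=\sum_{S\ni j}m_S,\qquad R(w,P)=\sum_S(|S|-1)m_S .
$$

Put $\sigma_j=m_{\{j\}}$. The identity $R(w,P)=\theta\|w\|_1$ reads $\sum_S(|S|-1-\theta|S|)m_S=0$, that is,

$$
(1-\beta)\|\sigma\|_1=\sum_{|S|\ge2}\big(|S|-2+\beta|S|\big)m_S.\tag{8}
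$$

*Step 2: The vector $v$.* For $j\ne k$ define

$$
g_{jk}=\sum_{S\supseteq\{j,k\}}\left(\frac2{|S|}\right)^{1/K}m_S,\qquad v_j=\sigma_j+\sum_{k\ne j}g_{jk}.
$$

For $n\ge2$ we have $(n-1)(2/n)^{1/K}\ge2(n-1)/n\ge1$. Therefore $v\ge w$, and in particular $v\ne0$. With $h(n)=n(n-1)(2/n)^{1/K}$,

$$
\|v\|_1-\|\sigma\|_1=\sum_{|S|\ge2}h(|S|)\,m_S.\tag{9}
$$

The function $h(n)-n=2^{1/K}(n^{2-1/K}-n^{1-1/K})-n$ is convex for real $n>0$ and vanishes at $n=2$. For integers $n\ge2$, convexity and (6) give

$$
h(n)-n\ge(n-2)\big(h(3)-3\big)=\frac{n-2}{1-2\theta_K}\ge\frac{n-2}\beta .
$$

Thus $n-2+\beta n\le\beta h(n)$. By (8) and (9), $(1-\beta)\|\sigma\|_1\le\beta(\|v\|_1-\|\sigma\|_1)$. This is $\|\sigma\|_1\le\beta\|v\|_1$.

*Step 3: The matrix.* Let $\gamma_j(\omega_1,\dots,\omega_K)$ be the probability that the given rule decides $j$. On $(\Omega\times(0,\infty))^K$ put $S_i=S(\omega_i,t_i)$ and $U=\bigcap_iS_i$. For $j\ne k$ define

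$$
c_{jk}=\int_{\{j,k\in U\}}\frac{1-\gamma_j+\gamma_k}{|U|}\,d\nu^K\ \ge0 .
$$

Since $\sum_{k\ne j}\gamma_k\le1-\gamma_j$, for $j\in U$ we have

$$
\sum_{k\in U\setminus\{j\}}(1-\gamma_j+\gamma_k)\le|U|(1-\gamma_j).
$$

Integrating, first over $t_1,\dots,t_K$, yields

$$
\sum_{k\ne j}c_{jk}\le\int_{\{j\in U\}}(1-\gamma_j)\,d\nu^K=w_j^K\,P_j^K[\gamma\ne j]\le e\,v_j^K.\tag{10}
$$

Since $|S_i|\ge|U|$, Fubini's theorem also gives

$$
g_{jk}^K=\int_{\{j,k\in U\}}\prod_{i=1}^K\left(\frac2{|S_i|}\right)^{1/K}d\nu^K\le\int_{\{j,k\in U\}}\frac2{|U|}\,d\nu^K=c_{jk}+c_{kj}.\tag{11}
$$

Set $a_{jk}=c_{jk}/v_j^K$ if $v_j>0$, and $a_{jk}=0$ otherwise. By (10), this matrix is $e$-admissible and $c_{jk}=a_{jk}v_j^K$ in all cases. By (11), $\sum_{k\ne j}g_{jk}\le D_j(v)$. Hence $v\le\sigma+D(v)$. ∎

## Appendix C: Proof of Lemma III.3

Let $e=e_M^K(\theta)$, let $x,y$ be given by (4), and write $\beta=\beta(x,y)=1-2\theta$.

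*Step 1: $y<3/7$.* Put $q=2^{-1/K}$. Since $(2/3)^{1/K}\le\sqrt q\le(1+q)/2$, the assumption $\theta\le\theta_K$ gives

$$
1/\beta\le6(2/3)^{1/K}-3\le3q.\tag{12}
$$

By (4), $x\ge qy$. The function $\beta(\cdot,\cdot)$ is nonincreasing in both arguments, so $y\ge3/7$ would imply

$$
\frac1{3q}\le\beta\Big(\frac{3q}7,\frac37\Big)=\frac{4(7-3q)}{7(4+3q)}.
$$

This means $36q^2-63q+28\le0$, which is impossible because the discriminant is $-63$.

*Step 2: Reduction to a unit vector $\sigma$.* The map $D$ is monotone and positively homogeneous. By Minkowski's inequality it is subadditive. Hölder's inequality gives

$$
\|D(u)\|_K^K\le(M-1)^{K-1}\sum_j\sum_{k\ne j}\big(a_{jk}u_j^K+a_{kj}u_k^K\big)\le2e(M-1)^{K-1}\|u\|_K^K .
$$

Since $M-1\le2(M-2)$, it follows that

$$
\|D(u)\|_K\le2y\|u\|_K\le\tfrac67\|u\|_K.\tag{13}
$$

Monotonicity and subadditivity give $D(u)-D(u')\le D((u-u')_+)$, and hence $|D(u)-D(u')|\le D(|u-u'|)$. So $D$ is a contraction of $\mathbb R^M_{\geq 0}$. For each coordinate unit vector $\mathbf 1_j$ there is therefore $u^{(j)}\ge0$ with

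$$
u^{(j)}=\mathbf 1_j+D(u^{(j)}).
$$

The vector $\bar u=\sum_j\sigma_ju^{(j)}$ satisfies $\bar u\ge\sigma+D(\bar u)$. Consequently

$$
v-\bar u\le D(v)-D(\bar u)\le D\big((v-\bar u)_+\big).
$$

Thus $(v-\bar u)_+\le D((v-\bar u)_+)$, and (13) forces $v\le\bar u$. It now suffices to prove $\beta\|u^{(j)}\|_1\le1$ for each $j$. After relabeling, take $j=0$ and write $u=u^{(0)}$.

*Step 3: Reduction to one variable.* Put $d_{jk}=(a_{jk}u_j^K+a_{kj}u_k^K)^{1/K}=d_{kj}$. Then

$$
u_0=1+\sum_{j\ge1}d_{0j},\qquad u_j=d_{0j}+\sum_{k\ge1,\,k\ne j}d_{jk}\quad(j\ge1).
$$

On $\mathbb R^{M-1}$ use the norm $N(z)=(M-1)^{1-1/K}\|z\|_K$, which satisfies $N(z)\ge\|z\|_1$. Define

$$
H=N\big((d_{0j})_{j\ge1}\big),\qquad T=\sum_{1\le j<k}d_{jk}^K,
$$

$$
\Delta=\big(2(M-1)^{K-1}(M-2)^{K-1}T\big)^{1/K},\qquad\Lambda=H+\Delta .
$$

By Hölder's inequality,

$$
\sum_{j\ge1}\Big(\sum_{k\ge1,\,k\ne j}d_{jk}\Big)^K\le2(M-2)^{K-1}T .
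$$

The triangle inequality then gives $N((u_j)_{j\ge1})\le\Lambda$. In particular,

$$
\|u\|_1\le u_0+\Lambda,\qquad 1\ge u_0-H.\tag{14}
$$

Admissibility yields

$$
T\le e\sum_{j\ge1}u_j^K,\qquad\sum_{j\ge1}d_{0j}^K+T\le e\,u_0^K+e\sum_{j\ge1}u_j^K .
$$

Let $b=1/(2(M-2)^{K-1})$, so that $b\le1/2$ and $e=by^K$. Multiplying the last two inequalities by $(M-1)^{K-1}$, we obtain

$$
\Delta\le y\Lambda,\qquad H^K+b\Delta^K\le x^Ku_0^K+by^K\Lambda^K.\tag{15}
$$

If $\Lambda=0$, then $u=\mathbf 1_0$ and there is nothing to prove. Otherwise put $t=\Delta/\Lambda\in[0,y]$, so that $H=(1-t)\Lambda$. Let

$$
G(t)=\big((1-t)^K+b(t^K-y^K)\big)^{1/K}.
$$

The expression in parentheses decreases on $[0,y]$ because $y<1/2$. Hence $1-y=G(y)\le G(t)\le1-t$. By (15), $\Lambda\le xu_0/G(t)$. By (14),

$$
1-\beta\|u\|_1\ge(1-\beta)u_0-(1+\beta-t)\Lambda\ge u_0\big(1-\beta-x\Psi(t)\big),\tag{16}
$$

where $\Psi(t)=(1+\beta-t)/G(t)$. The definition of $\beta(x,y)$ gives

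$$
x\Psi(y)=x+\frac{\beta x}{1-y}=1-\beta .
$$

So the right side of (16) is nonnegative if $\Psi$ is nondecreasing on $[0,y]$.

*Step 4: Monotonicity of $\Psi$.* Put $s=t/(1-t)$. Since $G(t)\le1-t$,

$$
(\ln\Psi)'(t)=\frac{(1-t)^{K-1}-bt^{K-1}}{G(t)^K}-\frac1{1+\beta-t}\ge\frac{1-bs^{K-1}}{1-t}-\frac1{1+\beta-t}.
$$

The right side is nonnegative if and only if

$$
b\,s^{K-2}\,(s+t/\beta)\le1.\tag{17}
$$

By Step 1, $t\le3/7$ and $s\le3/4$.

- For $K=2$, the first inequality in (12) gives $1/\beta<2$. The left side of (17) is then at most $\frac12(\frac34+\frac67)=\frac{45}{56}$.
- For $K\ge3$, (12) gives $1/\beta<3$. The left side of (17) is then at most $\frac38(\frac34+\frac97)=\frac{171}{224}$.

So (17) holds in both cases. ∎

## Appendix D: Proof of Proposition IV.1

Take $w_0=1$ and $w_j=x/((M-1)(1-y))$ for $j\ne0$. Their sum is $W=1+x/(1-y)$. At every two-element observation the two weighted likelihoods are equal. Hence every rule that picks a member of the observed set attains $R(w,Q_{x,y})$, and

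$$
R(w,Q_{x,y})=\frac{W-(1-x)}2=x+(W-1)\frac y2 .
$$

Let $\theta=R(w,Q_{x,y})/W$. The first expression shows that $\theta=(1-\beta(x,y))/2$. The second shows that $\theta\le x$, because $y\le2x$. By (2), $\varepsilon(Q_{x,y})\ge\theta$.

Consider the rule that decides $0$ on $\{0\}$ and tosses a fair coin on $\{j,k\}$ when $j,k\ne0$. On $\{0,j\}$ it decides $j$ with probability $\theta/x$, and $0$ otherwise. Its error under $\mathcal H_0$ is $\theta$. Its other errors are equal to one another, and the $w$-average of all errors is $\theta$. So all errors equal $\theta$, and $\varepsilon(Q_{x,y})=\theta$.

With $K$ sensors, the intersection of the observed sets is the true index unless all sensors observe the same pair. In that case decide $j$ on $\{0,j\}$, and toss a fair coin on any other pair. The error is $(M-1)(x/(M-1))^K$ under $\mathcal H_0$, and $\frac12(M-2)(y/(M-2))^K$ under every other hypothesis. ∎

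## Appendix E: Proof of Proposition IV.3

Given $P$ and $\lambda\in(0,1]$, let $P'$ announce the true index with probability $1-\lambda$ and otherwise draw from $P$. Then $R(w,(P')^n)=\lambda^nR(w,P^n)$ for all $w$ and $n$. By (2), $\varepsilon(P')=\lambda\varepsilon(P)$ and $\varepsilon((P')^K)=\lambda^K\varepsilon(P^K)$. This proves the monotonicity. The two bounds then follow from Theorem IV.2 and Proposition IV.1.

Now fix $\theta\in(1/3,1/2)$ and let $M\ge5$. Masses $m_S$ on sets of indices define weights $w_j=\sum_{S\ni j}m_S$ and a sensor with $P_j(S)=m_S/w_j$ for $S\ni j$. For this sensor,

$$
F:=R(w,P)-\theta\|w\|_1=\sum_S(|S|-1-\theta|S|)m_S .
$$

For $0<r<1/(M-1)$ put $\bar w=r/(1-(M-2)r)$. The masses

$$
m_{\{0\}}=1-(M-1)r,\qquad m_{\{0,j\}}=r,\qquad m_{\{j,k\}}=r\bar w\quad(j,k\ne0)
$$

give $Q_{(M-1)r,(M-2)r}$ with the weights of Appendix D. By (7), $F=0$ at $r=\rho$.

Delete the three pairs inside $\{1,2,3\}$, and give the set $\{1,2,3\}$ the mass $\tau=r\bar w(1-2r)/(1-r)$. Then $w_1=w_2=w_3=\tau/r$, and the other weights are unchanged. At $r=\rho$ the modified sensor has

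$$
F=\rho\bar w\left((2-3\theta)\frac{1-2\rho}{1-\rho}-3(1-2\theta)\right).
$$

This is positive for large $M$, because $\rho<1/(M-1)$ and $\theta>1/3$. Fix such an $M$. By continuity $F>0$ for some $r<\rho$, and the corresponding modified sensor $P$ has $\varepsilon(P)>\theta$.

Two distinct sets of positive mass share at most one index. Hence $K$ sensors identify the hypothesis unless they all observe the same set $S$ with $|S|\ge2$. In that case decide the smallest nonzero index of $S$. Every other $j\in S$ has $P_j(S)=r$, and each index lies in at most $M-1$ such sets. Thus $\varepsilon(P^K)\le(M-1)r^K$.

By the monotonicity, $E_M^K(\theta)\le(M-1)r^K$. This is smaller than $e_M^K(\theta)$ for large $K$, since $e_M^K(\theta)^{1/K}\to\rho>r$. ∎

## Appendix F: Proof of Proposition IV.4

Write $\hat\theta=\exp(-u/K)$ with $u\ge0$, so that $\delta=\frac12-\theta=\frac12\tanh\frac u{2K}$. Then

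$$
\frac12-L_2^K(\theta)=I(u)+\frac1{1+\exp u},
$$

where $I(u)=\frac12-P^K_{\rm maj}(\theta)$. Differentiation of the binomial tail and Stirling's formula give

$$
I(u)=c_K\int_0^\delta(1-4t^2)^{(K-1)/2}dt,\qquad c_K=\frac K{2^{K-1}}\binom{K-1}{(K-1)/2}=\sqrt{\frac{2K}\pi}\,\big(1+O(1/K)\big).
$$

On $0\le u\le\ln K$ it follows that $AI(u)=u\,(1+O(\ln^2K/K))=u+o(1)$, uniformly. With $z=A/(1+\exp u)$, on this interval

$$
A\Big(\frac12-L_2^K(\theta)\Big)=\ln A+z-\ln z-\ln\big(1+\exp(-u)\big)+o(1).\tag{18}
$$

At $z=1$ this equals $\ln A+1+o(1)$. For $u>\ln K$ the left side is at least $\ln K+o(1)$, because $I$ is increasing. So for large $K$ the minimum lies in $[0,\ln K]$.

At a minimizer, (18) gives $z-\ln z\le1+\ln2+o(1)$. Hence $z$ is bounded and $u\to\infty$. Then (18) gives $z-\ln z\le1+o(1)$, which forces $z\to1$. The minimum is therefore $\ln A+1+o(1)$, and it is attained at $u=\ln A+o(1)$. ∎

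## Appendix G: Proof of Proposition IV.5

Let $K=2n-1$. For $z\in(0,1]$ and $\zeta=z+1/z$,

$$
f(z):=\frac z{1+z}-\frac{z^2}{1+z^2}=\frac1\zeta\sqrt{\frac{\zeta-2}{\zeta+2}},
$$

and $f(0)=0$. The maximum of $f$ is attained at $\zeta=1+\sqrt5$ and equals the stated constant.

*Upper bound.* Fix a one-bit quantizer and let $Q$ be the pair of laws of its output. Complementing the bit if necessary, assume $Q_1(1)\ge Q_0(1)$. Write $\varepsilon(Q^n)=z/(1+z)$. By Proposition III.1,

$$
\varepsilon(Q^K)\ge\varepsilon(Q^{2n})\ge\frac{z^2}{1+z^2}.
$$

By the Neyman–Pearson lemma, $\varepsilon(Q^n)$ is attained by deciding $1$ when at least $k+\xi$ of $n$ bits equal $1$. Here $k\in\{0,\dots,n\}$ and $\xi$ is an independent Bernoulli variable. Majority voting reproduces this rule by the familiar device of padding with constant votes. The first $n$ sensors send their bits, and the other $n-1$ ignore their observations.

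- If $1\le k\le n-1$, these others cast $n-k-\xi$ votes for $1$. Only one of them randomizes.
- If $k=0$, they all vote $1$, and sensor 1 replaces its bit by $1$ when $\xi=0$.
- If $k=n$, they all vote $0$, and sensor 1 replaces its bit by $0$ when $\xi=1$.

Hence $\varepsilon^K_{\rm maj}(P)-\varepsilon(Q^K)\le f(z)\le\max f$ for every quantizer, which proves the bound.

*Lower bound.* Let $z$ maximize $f$, and let $P=Z_{z^{1/n}}$ be the sensor of Appendix A. Then

$$
\varepsilon^K_{\rm id}(P)=\frac{z^{K/n}}{1+z^{K/n}}\longrightarrow\frac{z^2}{1+z^2}.
$$

Consider majority voting with any local rules, and condition on the local randomization. Under $\mathcal H_0$ all observations are $0$. If the output is then $0$, some $n$ sensors vote $0$ on observing $0$. Under $\mathcal H_1$ these $n$ sensors all observe $0$ with probability $z$, and the output is again $0$.

The false alarm and miss probabilities therefore satisfy $P_M\ge z(1-P_F)$. This gives $\varepsilon^K_{\rm maj}(P)\ge z/(1+z)$, so the supremum converges to $\max f$. ∎
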